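\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\uT}{\underline T}
\newcommand{\uN}{\underline N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\cB}{\mathcal B}
\newcommand{\D}{\mathbb D}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Sharp normal approximation of estimators for ergodic linear SDEs from partial and arbitrarily spaced observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Gaussian likelihood estimator for a state space model in which a hidden Ornstein--Uhlenbeck process enters the drift of an observed process. Each observed coordinate is recorded at its own finite set of times. We bound the polynomially weighted total variation distance between the standardized estimator and the normal law by an explicit function of four counts of the sampling design, with a constant independent of the design. For $n$ equidistant observations with step $h$ below an explicit aliasing threshold, the bound is of order $(nh)^{-1/2}$. We prove matching lower bounds, including for designs dominated by long gaps, and show that the estimator is asymptotically minimax.
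\end{abstract}

\section{Introduction}
Let $W^1$ and $W^2$ be independent Wiener processes of dimensions $d_1$ and $d_2$ on a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},P)$, and let
\begin{align}
\label{eqX}dX_t&=-a(\theta_2)X_tdt+b(\theta_2)dW^1_t,\\
\label{eqY}dY_t&=c(\theta_2)X_tdt+\sigma(\theta_1)dW^2_t.
\end{align}
The matrices $a,b$ are $d_1\times d_1$, $c$ is $d_2\times d_1$, and $\sigma$ is $d_2\times d_2$. They are known functions of parameters $\theta_i$ in bounded open sets $\Theta_i\subset\R^{m_i}$. The state $X$ is hidden, and $\theta=(\theta_1,\theta_2)$ is to be estimated from finitely many increments of $Y$. Our starting point is the following result, in which $\theta^*$ is the true value.

\begin{theorem}[Theorems 2.1 and 2.2, Kurisaki (2023)]\label{old}
Let $(X,Y)$ be Gaussian and let $Y$ be observed at $0,h_n,\dots,nh_n$, where $nh_n\to\infty$ and $nh_n^2\to0$. Suppose that the coefficients are $C^4$, that $-a$ is stable, that $bb'$ and $\sigma\sigma'$ are positive definite, and that controllability and identifiability conditions hold. Then there are quasi-likelihood estimators for which each of $\sqrt n(\tilde\theta_1^n-\theta_1^*)$ and $\sqrt{nh_n}(\tilde\theta^n_2-\theta_2^*)$ converges to a centered normal law, tested against continuous functions of polynomial growth.
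\end{theorem}

We replace this limit theorem by an inequality for finite samples. The observation times may be irregular, may differ between coordinates, and may leave arbitrarily long gaps. Divide time into blocks of a fixed length. Let $T$ count the blocks that contain an observation, and let $\uT$ count those in which all coordinates are observed with a fixed resolution. For the Gaussian likelihood estimator $\hat\theta$, the Fisher information $\cI$ and a standard normal vector $Z$, we prove
\begin{equation}\label{intro}
\sup_{|f(x)|\le(1+|x|)^p}\bigl|Ef(\cI^{1/2}(\hat\theta-\theta^*))-Ef(Z)\bigr|\le C_p\frac{\sqrt T}{\uT}
\end{equation}
as soon as $\sqrt T/\uT$ is below a constant. The supremum is over all \emph{measurable} $f$. In this form the bound holds if the sampling is synchronous or if $\sigma\sigma'$ is affine in $\theta_1$. Otherwise one more explicit term is needed.

For equidistant data the right-hand side is of order $(nh)^{-1/2}$. For $\hat\theta_1$ alone we obtain the order $n^{-1/2}$, provided that $n$ is at most a power of $nh$. These rates are optimal. The requirement $\sqrt T/\uT\to0$ lets the well-observed blocks be a vanishing fraction of the occupied ones, and an example shows that it cannot be weakened. We need neither controllability, nor invertibility of $b$, nor a Gaussian initial state. A change of estimator is unavoidable, because $\tilde\theta^n_1$ can have a non-negligible bias when $nh_n^2\not\to0$ (Remark \ref{rem-old}).

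Estimation in hidden linear systems from a continuous record is treated by Kutoyants (2004, 2019), and by Gaudlitz and G\"okalp (2026) for a two-dimensional system with feedback. For discrete data, Schlemm and Stelzer (2012) prove asymptotic normality in L\'evy-driven state space models at a fixed step, and Bosserhoff et al.\ (2026) treat CARMA processes under renewal sampling. Chong and Mies (2025) prove local asymptotic normality for univariate stationary Gaussian arrays. Ogihara (2022) obtains efficient estimators from nonsynchronous data over a long horizon, for deterministic coefficients, a vanishing mesh and convergent design functionals. These are limit theorems, and they give no bound on the error of the normal approximation.

For covariance parameters of irregularly observed Gaussian processes, asymptotic normality goes back to Mardia and Marshall (1984); see also Bachoc (2014). Quantitative results include Wasserstein bounds for maximum likelihood with independent data (Anastasiou and Gaunt, 2021), Wasserstein bounds with logarithmic losses for M-estimators (Bachoc and Fathi, 2021), and Berry--Esseen bounds for explicit estimators from Gaussian data (Douissi et al., 2017). We know of no earlier bound like \eqref{intro} for the model \eqref{eqX}--\eqref{eqY}, even for equidistant data.

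Several tools are borrowed. The order of the argument, a large deviation bound followed by a local expansion, is that of Ibragimov and Has'minskii (1981) and Yoshida (2011). The overlap count $N_{kl}$ below appears in Ogihara and Yoshida (2014). We count zeros by the method of P\'olya (1922) and solve Stein's equation as in Barbour (1990) and G\"otze (1991). Its combination with Gaussian integration by parts is due to Nourdin and Peccati (2009). Our form of that step is close to the score representation of Nourdin and Nualart (2016) and the localization of Bally and Caramellino (2014). What we add is a two-sided control of the covariance matrix for arbitrary designs, and a way to carry it through to the implicitly defined estimator without loss of rate.

Section \ref{sec2} states the two main theorems, which are proved in Sections \ref{sec3} and \ref{sec4}. Section \ref{sec5} treats the one-dimensional model and contains the lower bounds.

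\section{Notations, assumptions and main results}\label{sec2}
A \emph{design} consists of finite sets $\mathcal T_1,\dots,\mathcal T_{d_2}\subset[0,\infty)$, each with at least two points. The coordinate $Y^k$ is observed on $\mathcal T_k$. Let $\mathcal J_k$ be the family of intervals between consecutive points of $\mathcal T_k$. The data are the normalized increments
\[
\xi=\Bigl(|J|^{-1/2}\int_JdY^k_t\Bigr)_{k\le d_2,\ J\in\mathcal J_k}\in\R^N,\qquad N=\sum_k\#\mathcal J_k .
\]
The design is \emph{synchronous} if all $\mathcal T_k$ coincide. Our notation is as follows.
\begin{itemize}
\item $\Theta=\Theta_1\times\Theta_2$, $m=m_1+m_2$, $\theta^*\in\Theta$ and $\Sigma=\sigma\sigma'$. A star means evaluation at $\theta^*$. Vectors of $\R^m$ are split as $v=(v_1,v_2)$ in the same way as $\theta$.
\item $A'$ is the transpose and $A^\dagger$ the adjoint. The Hilbert--Schmidt, operator and trace norms are $|A|$, $\|A\|$ and $\|A\|_{\rm tr}$. We put $\br x=1+|x|$.
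\item $Z$ is a standard normal vector of the dimension required. For a random vector $U$ and $p\ge0$,
\[
\D_p(U)=\sup\{|Ef(U)-Ef(Z)|:\ f\text{ measurable},\ |f(x)|\le\br x^p\}.
\]
Thus $\D_0$ is twice the total variation distance.
\item Constants $C$ may depend on the model, on $\theta^*$, on the moments of $X_0$ and on the number $\delta$ fixed below. They \emph{never depend on the design}. We write $x\asymp y$ for $C^{-1}y\le x\le Cy$.
\end{itemize}

We assume the following.
\begin{description}
\item[{[A1]}] $\sigma$ is $C^4$ on a neighborhood of $\overline\Theta_1$, and $a,b,c$ are $C^4$ on a neighborhood of $\overline\Theta_2$.
\item[{[A2]}] On $\overline\Theta$, $\Sigma$ is positive definite and the eigenvalues of $a$ have positive real parts. The variable $X_0$ is $\mathcal F_0$-measurable and has moments of all orders.
\end{description}
Put $\Xi=\int_0^\infty e^{-as}bb'e^{-a's}ds$. The stationary autocovariance of $cX$ is $\kappa(t;\theta_2)=ce^{-at}\Xi c'$ for $t\ge0$, with $\kappa(-t;\theta_2)=\kappa(t;\theta_2)'$. Its Fourier transform is $F-\Sigma$, where
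\[
F(\lambda;\theta)=\Sigma+c(i\lambda+a)^{-1}bb'(-i\lambda+a')^{-1}c'.
\]
With all functions evaluated at $\theta^*$, define
\begin{align*}
\Gamma^1_{ij}&=\frac12\Tr\bigl(\Sigma^{-1}\partial_{\theta_1^i}\Sigma\,\Sigma^{-1}\partial_{\theta_1^j}\Sigma\bigr),\\
\Gamma^2_{ij}&=\frac1{4\pi}\int_\R\Tr\bigl(F^{-1}\partial_{\theta_2^i}F\,F^{-1}\partial_{\theta_2^j}F\bigr)d\lambda .
\end{align*}
The last assumption is identifiability from a continuous record. It does not involve the design.
\begin{description}
\item[{[A3]}] On $\overline\Theta$, $\Sigma(\theta_1)=\Sigma^*$ only if $\theta_1=\theta_1^*$, and $\kappa(\cdot;\theta_2)=\kappa(\cdot;\theta_2^*)$ only if $\theta_2=\theta_2^*$. The matrices $\Gamma^1$ and $\Gamma^2$ are positive definite.
\end{description}
Proposition \ref{compare} derives [A3] from the hypotheses of Theorem \ref{old}.

We next introduce the counts of a design. Let $\omega$ be the largest imaginary part of an eigenvalue of $a(\theta_2)$, $\theta_2\in\overline\Theta_2$. Fix $\delta>0$ with
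\begin{equation}\label{delta}
(4d_1+1)\delta\omega<\pi,
\end{equation}
and put $\ell=(8d_1+2)\delta$. If all eigenvalues are real, any $\delta$ is allowed. For integers $j\ge0$ we call $[j\delta,(j+1)\delta)$ a \emph{cell} and $[j\ell,(j+1)\ell)$ a \emph{block}. A block is \emph{full} if each of its cells meets every $\mathcal T_k$. Set
\begin{gather*}
T=\#\{\text{blocks meeting }\textstyle\bigcup_k\mathcal T_k\},\qquad \uT=\#\{\text{full blocks}\},\\
N_{kl}=\sum_{J\in\mathcal J_k}\sum_{\tilde J\in\mathcal J_l}\frac{|J\cap\tilde J|^2}{|J||\tilde J|},\qquad \uN=\min_{k,l}N_{kl},
\end{gather*}
and
\begin{equation}\label{rho}
\rho=\begin{cases}
\dfrac{\sqrt T}{\uT}&\text{if $\Sigma$ is an affine function of $\theta_1$},\\[2ex]
\dfrac{\sqrt T}{\uT}+\dfrac{T}{\uT}\,\dfrac{\sqrt N}{\uN}&\text{otherwise},
\end{cases}
\end{equation}
with $\rho=\infty$ if $\uT=0$. The first case includes an unrestricted $\Sigma$ parametrized by its entries. We always have $T\le N+d_2\le2N$ and $\rho\ge\uT^{-1/2}$.

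Let $S(\theta)$ be the covariance matrix of $\xi$ when $X_0=0$. Its entry with indices $(k,J)$ and $(l,\tilde J)$ is the $(k,l)$ entry of
\begin{equation}\label{S}
\frac1{\sqrt{|J||\tilde J|}}\Bigl\{|J\cap\tilde J|\,\Sigma+\int_J\int_{\tilde J}\bigl(\kappa(t-s;\theta_2)-ce^{-at}\Xi e^{-a's}c'\bigr)ds\,dt\Bigr\}.
\end{equation}
Whatever the law of $X_0$, we let $\hat\theta$ be any measurable maximizer over $\overline\Theta$ of
\[
\mathbb H(\theta)=-\tfrac12\xi'S(\theta)^{-1}\xi-\tfrac12\log\det S(\theta).
\]
We put $\cI(\theta)_{ij}=\frac12\Tr(S^{-1}\partial_iS\,S^{-1}\partial_jS)(\theta)$ and $\cI=\cI(\theta^*)$. The blocks of $\cI$ and $\cI^{-1}$ corresponding to $(\theta_1,\theta_2)$ are written $\cI_{[ij]}$ and $\cI^{[ij]}$.

\begin{theorem}\label{main1}
Assume [A1]--[A3]. There is $\rho_0>0$ such that every design with $\rho\le\rho_0$ satisfies
\begin{equation}\label{infolow}
v'\cI v\ge C^{-1}\Bigl(\frac{\uN\,\uT}{T}|v_1|^2+\uT|v|^2\Bigr)\qquad(v\in\R^m)
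\end{equation}
and has the following properties for all $p\ge0$.\\
(1) We have
\[
\D_p\bigl(\cI^{1/2}(\hat\theta-\theta^*)\bigr)\le C_p\,\rho .
\]
(2) If $\uT\ge\eta T$ and $\uN\ge\eta N$ with $\eta>0$, then for every $q>0$
\[
\D_p\bigl((\cI^{[11]})^{-1/2}(\hat\theta_1-\theta_1^*)\bigr)\le C_{p,q,\eta}\,(N^{-1/2}+T^{-q}).
\]
The same constants serve for all true values in a neighborhood of $\theta^*$.
\end{theorem}

\begin{remark}\label{rem-design}
(1) A synchronous design has $\uN=N/d_2$, and hence $\rho\asymp\sqrt T/\uT$ in both cases of \eqref{rho}. If it runs from $0$ to $t\ge\ell$ with gaps at most $\delta$, then $T\asymp\uT\asymp t$ and $\rho\asymp t^{-1/2}$. This covers equidistant sampling with any $h\le\delta$.

(2) Random times independent of the processes are covered by conditioning. Suppose that the coordinates are observed on $[0,t]$ at independent Poisson times, with intensities bounded below. The blocks are then full independently, with probability bounded below. So $\uT\asymp t$ outside an event of probability at most $Ce^{-t/C}$. For affine $\Sigma$ this gives $\rho\asymp t^{-1/2}$, however unequal the intensities are.

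(3) The Kalman recursion on the merged observation times evaluates $\mathbb H(\theta)$ in a number of operations proportional to $N$. The estimator does not use $\delta$.
\end{remark}

The second theorem shows that $\cI^{-1}$ is the optimal covariance and identifies it at high frequency. In part (1) the law of $X_0$ is the same for all $\theta$.

\begin{theorem}\label{main2}
Assume [A1]--[A3] and take a sequence of designs with $\rho_n\to0$.\\
(1) Let $w\ge0$ be continuous, symmetric and of polynomial growth, with convex sublevel sets. Any estimators $\tilde\theta^n$ based on $\xi$ satisfy
\[
\lim_{r\to\infty}\liminf_{n\to\infty}\sup_{|\cI_n^{1/2}(\theta-\theta^*)|\le r}E_\theta\, w\bigl(\cI_n^{1/2}(\tilde\theta^n-\theta)\bigr)\ge Ew(Z).
\]
For $\hat\theta^n$ the supremum converges to $Ew(Z)$ for every $r$.\\
(2) Suppose that each $\mathcal T_k$ runs from $0$ to $t_n\to\infty$ with gaps at most $h_n\to0$. Then $\D_p((t_n\Gamma^2)^{1/2}(\hat\theta^n_2-\theta_2^*))\to0$ for all $p$.\\
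(3) If the designs in (2) are synchronous with $n$ intervals, then $\rho_n\to0$ is automatic, and for all $p$
\[
\D_p\bigl((n\Gamma^1)^{1/2}(\hat\theta_1^n-\theta_1^*),\ (t_n\Gamma^2)^{1/2}(\hat\theta_2^n-\theta_2^*)\bigr)\to0 .
\]
\end{theorem}

\section{Proof of Theorem \ref{main1}}\label{sec3}
Let $\mathrm e_k$ be the standard basis of $\R^{d_2}$. The functions $g_{k,J}=|J|^{-1/2}1_J\mathrm e_k$ are orthonormal in $L^2(\R;\R^{d_2})$. Let $\Pi$ be the projection onto their span, which we identify with $\R^N$. Then
\[
S(\theta)=\Pi(\Sigma(\theta_1)+\mathcal L\mathcal L^\dagger)\Pi,\qquad (\mathcal Lf)(t)=\int_0^tce^{-a(t-s)}bf(s)ds\quad(t\ge0),
\]
where $\mathcal L$ acts on $L^2([0,\infty);\R^{d_1})$. The design enters only through $\Pi$.

On a neighborhood of $\overline\Theta_2$, the matrix $e^{-at}$ and its parameter derivatives up to order four are bounded by $Ce^{-t/C}$. This follows from Cauchy's formula with a fixed contour in the right half-plane. We extend $\Sigma$ and the kernel $ce^{-at}b$ to all parameters by smooth cutoffs equal to one near $\overline\Theta_i$, except that an affine $\Sigma$ is extended affinely. Then $S$ is $C^4$ on $\R^m$. We use its positivity only on $\overline\Theta$.

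\begin{lemma}\label{upper}
We have $C^{-1}I\le S\le CI$ on $\overline\Theta$. Let $1\le j\le4$, $\theta,v^1,\dots,v^j\in\R^m$, $D=\partial^jS(\theta)[v^1,\dots,v^j]$ and $\pi_i=\prod_l|v_i^l|$. Then
\begin{gather*}
\|D\|\le C(\pi_1+\pi_2),\qquad |D|\le C(\sqrt N\pi_1+\sqrt T\pi_2),\\
\|D\|_{\rm tr}\le C(N\pi_1+T\pi_2).
\end{gather*}
If $\Sigma$ is affine and $j\ge2$, then $\pi_1$ can be replaced by $0$.
\end{lemma}
\begin{proof}
Let $\mathcal L_1$ be $\mathcal L$ or one of its derivatives. Young's inequality gives $\|\mathcal L_1^\dagger g\|_{L^2}\le C\min(\|g\|_{L^2},\|g\|_{L^1})$. Hence $\|\mathcal L_1\|\le C$, and the bounds on $S$ follow from [A2]. Moreover
\[
|\Pi\mathcal L_1|^2\le C\sum_k\sum_{J\in\mathcal J_k}\min(1,|J|)\le Cd_2(\ell+1)T,
\]
because among the intervals of $\mathcal J_k$ starting in a given block, all but the last lie in that block. By Leibniz's rule, the derivatives of $\Pi\mathcal L\mathcal L^\dagger\Pi$ have operator norm at most $C$ and trace norm at most $CT$. Those of $\Pi\Sigma\Pi$ have operator norm at most $C$ and rank at most $N$. Mixed derivatives of $S$ vanish, and $|A|^2\le\|A\|\|A\|_{\rm tr}$ completes the proof.
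\end{proof}

The lower bound rests on the fact that one full block determines the autocovariance.

\begin{lemma}\label{zeros}
Let $r=2d_1$, and let $\chi$ be a real monic polynomial of degree $r$ whose roots satisfy $|z|\le C_0$ and $|\operatorname{Im}z|\le\omega$. Let $\varphi$ be a real solution of $\chi(d/dt)\varphi=0$. Let $s_0<\dots<s_r$ in $[0,\ell/2]$ and $t_0<\dots<t_r$ in $[\ell/2,\ell]$ be two sequences with gaps at least $\delta$. Then
\[
\sum_{j<r}\varphi^{(j)}(0)^2\le C\sum_{i,j=1}^r\Bigl(\int_{t_{i-1}}^{t_i}\int_{s_{j-1}}^{s_j}\varphi(t-s)\,ds\,dt\Bigr)^2,
\]
where $C$ depends only on $r,C_0,\omega$ and $\delta$.
\end{lemma}
\begin{proof}
We first show that a solution $y$ with $r$ distinct zeros in a closed interval of length $\ell/2$ vanishes identically. Split $\chi$ into real factors $z-\alpha$ and $(z-\alpha)^2+\beta^2$, $0<\beta\le\omega$. The corresponding operators send $y$ to
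\[
e^{\alpha t}\frac d{dt}(e^{-\alpha t}y)\qquad\text{and}\qquad\frac{e^{\alpha t}}w\frac d{dt}\Bigl(w^2\frac d{dt}\frac{e^{-\alpha t}y}w\Bigr),
\]
where $w(t)=\cos\beta(t-\bar t)$ and $\bar t$ is the midpoint of the interval. By \eqref{delta}, $w>0$ on the interval. By Rolle's theorem, a factor of degree $j$ lowers the number of distinct zeros by at most $j$. A nonzero function in its kernel has fewer than $j$ zeros in the interval. Induction on the degree proves the claim.

Suppose that all the double integrals vanish. For fixed $j$, the function $t\mapsto\int_{s_{j-1}}^{s_j}\varphi(t-s)ds$ is a solution with a zero in each $(t_{i-1},t_i)$, so it is zero on $\R$. Evaluating it at $t=0$ shows that $\varphi$ has a zero in each $(-s_j,-s_{j-1})$. Hence $\varphi=0$.

Finally, the polynomials, the points and the initial vectors $(\varphi^{(j)}(0))_{j<r}$ of norm one range over a compact set. On this set the sum on the right is continuous and, as just shown, positive.
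\end{proof}

\begin{proposition}\label{lower}
There is a closed ball $\Theta^\circ\subset\Theta$ centered at $\theta^*$ such that, if $\uT\ge C$, then for $\theta\in\overline\Theta$ and $\theta^\circ\in\Theta^\circ$
\[
|S(\theta)-S(\theta^\circ)|^2\ge C^{-1}\Bigl(\frac{\uN\,\uT}T|\theta_1-\theta_1^\circ|^2+\uT|\theta-\theta^\circ|^2\Bigr).
\]
\end{proposition}
\begin{proof}
Let $\mathbf k(\theta_2)=(\partial_t^j\kappa(0+;\theta_2))_{j<2d_1}$, and let $\chi_{\theta_2}$ be the characteristic polynomial of $-a(\theta_2)$. On $t>0$, the difference $\kappa(\cdot;\theta_2)-\kappa(\cdot;\theta_2^\circ)$ is annihilated by $(\chi_{\theta_2}\chi_{\theta_2^\circ})(d/dt)$. Passing to the limit in difference quotients, a directional derivative of $\kappa$ at $\theta_2^*$ is annihilated by $\chi_{\theta_2^*}^2(d/dt)$. Both operators have order $2d_1$. By [A3], therefore, $\mathbf k$ takes the value $\mathbf k(\theta_2^*)$ only at $\theta_2^*$ and has an injective differential there. The same is true of $\Sigma$. For a small ball $\Theta^\circ$ we obtain
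\begin{equation}\label{ident}
|\theta_1-\theta_1^\circ|\le C|\Sigma(\theta_1)-\Sigma(\theta_1^\circ)|,\qquad|\theta_2-\theta_2^\circ|\le C|\mathbf k(\theta_2)-\mathbf k(\theta_2^\circ)|,
\end{equation}
using the differential for $\theta_i$ near $\theta_i^*$ and compactness elsewhere.

Let $\Psi_1=\Sigma(\theta_1)-\Sigma(\theta_1^\circ)$, let $\Psi_2$ be convolution with $\kappa(\cdot;\theta_2)-\kappa(\cdot;\theta_2^\circ)$, and put $\Psi=\Psi_1+\Psi_2$. For a full block $D$, let $\Pi_D$ project onto the span of those $g_{k,J}$ for which both endpoints of $J$ lie in $D$. Put $x_D=|\Pi_D\Psi\Pi_D|$.

Fix $k,l$. Choose points $s_j\in\mathcal T_l$ in the cells of $D$ numbered $1,3,\dots,4d_1+1$, and points $t_i\in\mathcal T_k$ in those numbered $4d_1+2,4d_1+4,\dots,8d_1+2$. After normalization, $1_{(t_{i-1},t_i)}\mathrm e_k$ and $1_{(s_{j-1},s_j)}\mathrm e_l$ are two orthonormal families in the range of $\Pi_D$. Their supports are disjoint, so the matrix elements of $\Psi_1$ between them vanish. Lemma \ref{zeros} and \eqref{ident} give $|\theta_2-\theta_2^\circ|\le Cx_D$. Since $|\Pi_D\Psi_2\Pi_D|\le C|\theta_2-\theta_2^\circ|$, it follows that $|\Pi_D\Psi_1\Pi_D|\le Cx_D$.

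Now let $f_k$ be the normalized indicator of an interval joining points of $\mathcal T_k$ in the first and last cells of $D$. As $\delta\le\ell/10$,
\begin{equation}\label{overlap}
\int f_kf_l\,dt\ge\tfrac45 .
\end{equation}
Testing $\Psi_1$ on $f_k\mathrm e_k$ and $f_l\mathrm e_l$ bounds its $(k,l)$ entry by $Cx_D$. Hence $|\theta-\theta^\circ|\le Cx_D$.

The projections $\Pi_D$ are mutually orthogonal, so $|\Pi\Psi\Pi|^2\ge\uT|\theta-\theta^\circ|^2/C$. The kernel $ce^{-at}\Xi e^{-a's}c'$ in \eqref{S} is Lipschitz in $\theta_2$ with values in $L^2([0,\infty)^2)$. Thus $d=|S(\theta)-S(\theta^\circ)|$ differs from $|\Pi\Psi\Pi|$ by at most $C|\theta-\theta^\circ|$, and $d^2\ge\uT|\theta-\theta^\circ|^2/C$ when $\uT$ is large. Lastly, by Lemma \ref{upper},
\[
\sum_{k,l}N_{kl}(\Psi_1)_{kl}^2=|\Pi\Psi_1\Pi|^2\le2d^2+CT|\theta_2-\theta_2^\circ|^2\le C\frac T{\uT}d^2 .
\]
Together with \eqref{ident}, this gives the remaining term.
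\end{proof}

Since $v'\cI v\asymp|\partial S(\theta^*)[v]|^2$, letting $\theta\to\theta^*$ proves \eqref{infolow}. The rest of this section uses only Lemma \ref{upper} and Proposition \ref{lower} as information on $S$, so it is uniform over true values in $\Theta^\circ$. We take $\rho$ small throughout.

Let $\Lambda$ be the lower triangular matrix with positive diagonal and $\Lambda\Lambda'=\cI^{-1}$. We use the local coordinate $u=(u_1,\dots,u_m)$ given by $\theta=\theta^*+\Lambda u$, and put
\begin{gather*}
\mathcal U=\Lambda^{-1}(\overline\Theta-\theta^*),\qquad\hat u=\Lambda^{-1}(\hat\theta-\theta^*),\\
R(u)={S^*}^{-1/2}S(\theta^*+\Lambda u){S^*}^{-1/2},\qquad A_i=\partial_iR(0),\\
\tilde R(u)=R(u)-I-\sum_iu_iA_i,\qquad r(u)=|R(u)-I|.
\end{gather*}
Then $\frac12\Tr(A_iA_j)=\delta_{ij}$. We prove both parts of the theorem together. For part (1) let $(\bar m,\bar\rho)=(m,\rho)$. For part (2) let $(\bar m,\bar\rho)=(m_1,(2N)^{-1/2})$, and allow constants to depend on $\eta$. Put $\rho_i=\bar\rho$ for $i\le\bar m$ and $\rho_i=\rho$ otherwise. In both cases $\rho_i\le\rho$.

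\begin{lemma}\label{local}
For $u\in\R^m$, $i\le m$ and $1\le j\le3$,
\begin{equation}\label{G1}
\|A_i\|+|\partial^j\partial_iR(u)|+|\Tr(A_i\,\partial^{j+1}R(u))|\le C\rho_i .
\end{equation}
For $u\in\mathcal U$,
\begin{equation}\label{G2}
|u|\le C\bigl(r(u)+\rho\,r(u)^2\bigr).
\end{equation}
\end{lemma}
\begin{proof}
A column $v$ of $\Lambda$ has $v'\cI v=1$. By \eqref{infolow}, $|v_1|^2\le CT/(\uN\,\uT)$ and $|v|^2\le C/\uT$. Lemma \ref{upper} now bounds the first two terms of \eqref{G1} by $C\rho$. The Cauchy--Schwarz inequality does the same for the third.

In the case of part (2), all columns satisfy $|v_1|\le CN^{-1/2}$ and $|v_2|\le CT^{-1/2}$, so $\|\partial^{j+1}R\|_{\rm tr}\le C$. Let $v$ be the $i$-th column, $i\le m_1$. As $\cI\Lambda=(\Lambda')^{-1}$ is upper triangular, $\cI_{[21]}v_1+\cI_{[22]}v_2=0$. The trace norm bound of Lemma \ref{upper} gives $|\cI_{[21]}|\le CT$, while $\cI_{[22]}\ge C^{-1}TI$. Hence $|v|\le CN^{-1/2}$. Lemma \ref{upper} then bounds the first two terms by $CN^{-1/2}$, and the third is at most $\|A_i\|\|\partial^{j+1}R\|_{\rm tr}$.

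For \eqref{G2}, Taylor's formula, Lemma \ref{upper} and Proposition \ref{lower} give
\[
|\tilde R(u)|\le C\bigl(\sqrt N|\theta_1-\theta_1^*|^2+\sqrt T|\theta_2-\theta_2^*|^2\bigr)\le C\rho\,r(u)^2,
\]
the term with $N$ being absent for affine $\Sigma$. It remains to note that $\sqrt2|u|=|\sum u_iA_i|\le r(u)+|\tilde R(u)|$.
\end{proof}

Given $X_0$, the vector $\xi$ has law $N(\Upsilon(\theta_2^*)X_0,S^*)$, where $\Upsilon(\theta_2)x=\Pi(1_{t\ge0}\,ce^{-at}x)$. The map $\Upsilon$ is bounded and Lipschitz, uniformly in the design. Hence, given $X_0$,
\[
\zeta={S^*}^{-1/2}\xi\sim N(\mu,I),\qquad|\mu|\le C|X_0|.
\]
Until the last step of this section we condition on $X_0$. We write $\Psi=\cO(\epsilon)$ if, for every $p\ge1$,
\[
E[|\Psi|^p]^{1/p}\le C_p\br\mu^{C_p}\epsilon,
\]
with constants independent of the design, of $\mu$ and of $u$. By H\"older's inequality such bounds can be multiplied. For symmetric $B$ define
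\[
Q(B)=\tfrac12(\zeta'B\zeta-\Tr B),\qquad\Delta_i=Q(A_i),\qquad V_j=\tfrac12(A_j\zeta)'\nabla_\zeta .
\]
The symbol $V^l$ stands for the array of all products of $l$ of the operators $V_j$.

\begin{lemma}\label{quad}
(1) If $\mu=0$ and $t>0$, then
\[
P(|Q(B)|\ge t)\le2\exp\bigl\{-\tfrac14\min(t^2/|B|^2,\ t/\|B\|)\bigr\}.
\]
(2) For $l\le2$, $V^lQ(B)=\cO(|B|)$ and $V^l(V_j\Delta_i-\delta_{ij})=\cO(\rho_i)$.\\
(3) If $\Psi$ is a $C^1$ function of $\zeta$, and $\Psi$ and $V_j\Psi$ have polynomial growth, then
\[
E[V_j\Psi]=E[\Psi\,(\Delta_j-\tfrac12\mu'A_j\zeta)].
\]
Here $\mu'A_j\zeta=\cO(\rho_j)$.
\end{lemma}
\begin{proof}
Diagonalizing $B$ gives $Ee^{sQ(B)}\le e^{s^2|B|^2/2}$ for $|s|\|B\|\le1/2$ when $\mu=0$. Chernoff's bound yields (1). Writing $\zeta=\mu+Z$, we deduce $Q(B)=\cO(|B|)$ for every $\mu$. Part (2) follows from
\[
V_jQ(B)=Q\bigl(\tfrac12(A_jB+BA_j)\bigr)+\tfrac12\Tr(A_jB),
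\]
together with $|A_j|=\sqrt2$ and $|A_iA_j|\le\sqrt2\|A_i\|$. Part (3) is Gaussian integration by parts, justified by a smooth cutoff in $|\zeta|$. Its last claim follows from $|A_j\mu|\le C\rho_j|\mu|$.
\end{proof}

With $B(u)=I-R(u)^{-1}$, the log-likelihood ratio is
\begin{gather*}
L(u)=\mathbb H(\theta^*+\Lambda u)-\mathbb H(\theta^*)=Q(B(u))-\mathrm{KL}(u),\\
\mathrm{KL}(u)=\tfrac12\bigl(\Tr R(u)^{-1}-N+\log\det R(u)\bigr).
\end{gather*}

\begin{proposition}\label{tail}
For $x\ge1$, $P(r(\hat u)\ge x)\le C\exp(|\mu|^2/2-x^2/C)$. In particular $\hat u=\cO(1)$.
\end{proposition}
\begin{proof}
We use the usual peeling and chaining argument, first for $\mu=0$. On $\mathcal U$ the eigenvalues of $R(u)$ stay in a fixed compact subset of $(0,\infty)$. So $\mathrm{KL}(u)\ge\epsilon r(u)^2$ for a constant $\epsilon>0$. Since $L(\hat u)\ge0$, the event $x\le r(\hat u)\le2x$ implies that $Q(B)\ge\epsilon x^2$ for some $B$ in
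\[
\mathcal A_x=\{B(u):u\in\mathcal U,\ x\le r(u)\le2x\}.
\]
On this set $\|B\|\le C$ and $|B|\le Cx$. The corresponding points satisfy $|u|\le Cx^2$ by \eqref{G2}. For two of them, \eqref{G1} gives
\[
|B(u)-B(\tilde u)|\le C|R(u)-R(\tilde u)|\le Cx^2|u-\tilde u| .
\]
Thus $\mathcal A_x$ contains a $2^{-k}$-net with at most $(Cx^42^k)^m$ elements, for each $k\ge0$.

Let $B_k$ be a nearest point to $B$ in the $k$-th net, so that $|B_k-B_{k-1}|\le3\cdot2^{-k}$. If $Q(B)\ge\epsilon x^2$, then either $Q(B_0)\ge\epsilon x^2/4$, or $Q(B_k-B_{k-1})\ge\epsilon x^22^{-k/2}/4$ for some $k\ge1$. By Lemma \ref{quad}(1),
\[
P(x\le r(\hat u)\le2x)\le\sum_{k\ge0}2(Cx^42^k)^{2m}e^{-2^{k/2}x^2/C}\le Ce^{-x^2/C}.
\]
Summing over $x,2x,4x,\dots$ proves the bound for $\mu=0$. For general $\mu$, the Cauchy--Schwarz inequality gives $P_\mu(\cdot)\le e^{|\mu|^2/2}P_0(\cdot)^{1/2}$. Integrating the tail gives $E[r(\hat u)^p]^{1/p}\le C_p\br\mu$, and \eqref{G2} finishes the proof.
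\end{proof}

Let $\cB=\{|u|\le\rho^{-1/7}\}$. Since $\|\Lambda\|\le C\rho$, this ball lies in $\Lambda^{-1}(\Theta-\theta^*)$. Every point of $\cB$ belongs to a closed unit ball contained in $\cB$. Sobolev's inequality on the unit ball therefore gives, for $p>m$, $s\ge0$ and $g\in C^1(\cB)$,
\begin{equation}\label{sob}
\sup_\cB\br u^{-sp}|g|^p\le C_{p,s}\int_\cB\br u^{-sp}(|g|^p+|\partial g|^p)\,du .
\end{equation}

\begin{lemma}\label{score}
Define $\beta$ on $\cB$ by $\partial L(u)=\Delta-u+\beta(u)$. For $l\le2$,
\begin{align}
V^l\partial^k\beta_i(u)&=\cO(\rho_i\br u^3)&&(0\le k\le3),\label{b1}\\
\sup_\cB\br u^{-4}|V^l\partial^k\beta_i(u)|&=\cO(\rho_i)&&(0\le k\le2).\label{b2}
\end{align}
\end{lemma}
\begin{proof}
Direct differentiation gives $\partial_iL=Q(\partial_iB)-\frac12\Tr(\partial_iB\,(R-I))$, where $\partial_iB=R^{-1}(\partial_iR)R^{-1}$. With $H_i=\partial_iB-A_i$ this becomes
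\begin{equation}\label{beta}
\beta_i=Q(H_i)-\tfrac12\Tr(H_i(R-I))-\tfrac12\Tr(A_i\tilde R).
\end{equation}
On $\cB$, \eqref{G1} gives $|\partial_jR|\le C$ and $\|\partial_jR\|\le C\rho_j\br u$.

For $1\le k\le3$, $\partial^kH_i$ is a sum of products of copies of $R^{-1}$ and derivatives of $R$. These derivatives have total order $k+1$, and one of them carries $\partial_i$. If that factor has order at least two, its Hilbert--Schmidt norm is at most $C\rho_i$. Otherwise we bound it in operator norm, and bound another derivative in Hilbert--Schmidt norm. All remaining factors have bounded operator norm. So $|\partial^kH_i|\le C\rho_i\br u$, and $H_i(0)=0$ gives $|H_i|\le C\rho_i\br u^2$.

For $0\le k\le3$, \eqref{G1} and Taylor's formula also give $|\partial^k(R-I)|\le C\br u$ and $|\partial^k\Tr(A_i\tilde R)|\le C\rho_i\br u^2$. Now \eqref{b1} follows from Lemma \ref{quad}(2). Taking expectations in \eqref{sob} with $s=4$ gives \eqref{b2}.
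\end{proof}

The estimator need not be a smooth function of the data. The next lemma replaces it by one that is. For variables defined only on a set $\Omega_0$, the notation $\cO$ refers to their extension by zero.

\begin{lemma}\label{smooth}
There are an open set $\Omega_0\subset\R^N$, a $C^2$ map $U:\Omega_0\to\cB$ with $U=\Delta+\beta(U)$, and a smooth function $\psi:\R^N\to[0,1]$ supported in $\Omega_0$, with the following properties.\\
(1) $\|(V_jU_i)_{ij}-I\|\le1/7$, and each of $U_i-\Delta_i$, $V_jU_i-\delta_{ij}$ and $V_lV_jU_i$ is $\cO(\rho_i)$.\\
(2) For every $q>0$ we have $V_j\psi=\cO(\rho^q)$. Outside an event whose indicator is $\cO(\rho^q)$, we have $\psi=1$ and $\hat u=U$.
\end{lemma}
\begin{proof}
Write $V\Delta=(V_j\Delta_i)_{ij}$, and similarly for other vectors. Consider the following polynomial in $\zeta$:
\[
G=\rho|\Delta|^8+|V\Delta-I|^2+\sum_{k\le2,\ l\le1}\int_\cB|V^l\partial^k\beta(u)|^{2m}du .
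\]
Since $\int_\cB\br u^{6m}du\le C\rho^{-m}$, Lemma \ref{quad} and \eqref{b1} show that $G$ and $V_jG$ are $\cO(\rho)$. By \eqref{sob} with $s=0$, there is $\epsilon\in(0,1)$, depending only on $m$, such that on $\Omega_0=\{G<\epsilon\}$
\begin{equation}\label{good}
|\Delta|\le\rho^{-1/8},\qquad|V\Delta-I|+\sup_\cB(|\beta|+|\partial\beta|+|V\beta|)\le\tfrac18 .
\end{equation}
On $\Omega_0$ the map $u\mapsto\Delta+\beta(u)$ is thus a contraction of $\cB$ into itself. Its fixed point $U$ is the only critical point of $L$ in $\cB$. It is $C^2$ in $\zeta$ by the implicit function theorem. Since $|U|\le|\Delta|+1$, \eqref{b2} gives $(V^l\partial^k\beta_i)(U)=\cO(\rho_i)$ for $k,l\le2$. In particular $U_i-\Delta_i=\cO(\rho_i)$.

Differentiating the fixed point equation, we obtain
\begin{equation}\label{VU}
V_jU_i=V_j\Delta_i+(V_j\beta_i)(U)+\sum_k\partial_k\beta_i(U)V_jU_k .
\end{equation}
By \eqref{good}, $\|VU-I\|\le\frac18+\frac18\|VU-I\|$, so $\|VU-I\|\le1/7$. Then \eqref{VU} gives $V_jU_i-\delta_{ij}=\cO(\rho_i)$. Applying $V_l$ to \eqref{VU} gives
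\[
V_lV_jU_i=\cO(\rho_i)+\sum_k\partial_k\beta_i(U)V_lV_jU_k .
\]
As $|\partial\beta|\le1/8$, this yields first $V_lV_jU=\cO(\rho)$ and then $V_lV_jU_i=\cO(\rho_i)$. This proves (1).

Let $\psi=\psi_0(G/\epsilon)$, where $\psi_0:\R\to[0,1]$ is smooth, equals $1$ on $(-\infty,\frac14]$ and vanishes on $[\frac12,\infty)$. By Markov's inequality and Proposition \ref{tail}, the indicator of $\{G>\epsilon/4\}\cup\{\hat u\notin\cB\}$ is $\cO(\rho^q)$ for every $q$. Outside this event $\psi=1$, $V_j\psi=0$, and $\hat u$ is a critical point of $L$ in $\cB$. Since $|V_j\psi|\le C|V_jG|$, (2) follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main1}]
Let $f\in C_c^\infty(\R^{\bar m})$ satisfy $|f(x)|\le\br x^p$. Put
\[
P_tf(x)=Ef(e^{-t}x+\sqrt{1-e^{-2t}}Z),\qquad g=-\int_0^\infty\nabla P_tf\,dt .
\]
The field $g$ is smooth. Since the generator of $P_t$ is $\operatorname{div}\nabla-x'\nabla$,
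\[
\operatorname{div}g(x)-x'g(x)=f(x)-Ef(Z).
\]
The formula
\[
\nabla P_tf(x)=\frac{e^{-t}}{\sqrt{1-e^{-2t}}}E\bigl[Zf(e^{-t}x+\sqrt{1-e^{-2t}}Z)\bigr]
\]
shows that $|g(x)|\le C_p\br x^p$. No derivative of $f$ enters this bound.

Let $\bar U=(U_i)_{i\le\bar m}$ and $M=(V_jU_i)_{i,j\le\bar m}$. By Lemma \ref{smooth}(1), $M$ is invertible on $\Omega_0$ with $\|M^{-1}\|\le7/6$, and both $M^{-1}-I$ and $V_jM^{-1}$ are $\cO(\bar\rho)$. The chain rule gives
\[
\partial_ig_i(\bar U)=\sum_{j\le\bar m}(M^{-1})_{ji}V_j\{g_i(\bar U)\}.
\]
The function $\psi(M^{-1})_{ji}g_i(\bar U)$, extended by zero, is bounded and $C^1$. Its $V_j$-derivative has polynomial growth by \eqref{VU} and \eqref{good}. Applying Lemma \ref{quad}(3) to it, we get
\[
E[\psi\{f(\bar U)-Ef(Z)\}]=\sum_{i\le\bar m}E[g_i(\bar U)\varepsilon_i],
\]
where
\[
\varepsilon_i=\sum_{j\le\bar m}\Bigl\{\psi(M^{-1})_{ji}\bigl(\Delta_j-\tfrac12\mu'A_j\zeta\bigr)-V_j\bigl(\psi(M^{-1})_{ji}\bigr)\Bigr\}-\psi U_i .
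\]
By Lemmas \ref{quad} and \ref{smooth},
\[
\varepsilon_i=\psi(\Delta_i-U_i)+\cO(\bar\rho+\rho^q)=\cO(\bar\rho+\rho^q).
\]
Also $g(\bar U)=\cO(1)$. Lemma \ref{smooth}(2) and Proposition \ref{tail} let us replace $\psi$ by $1$ and $U$ by $\hat u$ at a cost $\cO(\rho^q)$. Integrating over $X_0$, we conclude that
\[
|Ef(\hat u_1,\dots,\hat u_{\bar m})-Ef(Z)|\le C_{p,q}(\bar\rho+\rho^q).
\]
By the regularity of finite Borel measures, the supremum defining $\D_p$ may be restricted to $C_c^\infty$. So the same bound holds for $\D_p(\hat u_1,\dots,\hat u_{\bar m})$.

Since $\Lambda$ is lower triangular, the vector in each part of the theorem is an orthogonal transform of $(\hat u_1,\dots,\hat u_{\bar m})$. Such a transform preserves $\D_p$. Part (1) follows with $q=1$. In part (2) we have $\rho\le C_\eta T^{-1/2}$, and $q$ is arbitrary.
\end{proof}

\section{Proof of Theorem \ref{main2}}\label{sec4}
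\begin{lemma}\label{limit}
For the designs of Theorem \ref{main2}(2), we have $\cI_{[22]}/t_n\to\Gamma^2$, $|\cI_{[12]}|\le Ct_n$, and $\cI_{[11]}\ge C^{-1}(t_n/h_n)I$ for large $n$. For those of part (3), also $\cI_{[11]}/n\to\Gamma^1$.
\end{lemma}
\begin{proof}
Here $T\asymp\uT\asymp t_n$, and Lemma \ref{upper} bounds $\cI_{[12]}$. The number $N_{kl}$ is the squared Hilbert--Schmidt norm of the product of the projections onto step functions for $\mathcal J_k$ and $\mathcal J_l$. The construction in \eqref{overlap}, applied on disjoint intervals of length $10h_n$, gives $N_{kl}\ge\frac{16}{25}\lfloor t_n/(10h_n)\rfloor$. The lower bound on $\cI_{[11]}$ follows from \eqref{infolow}.

In the synchronous case $\Pi\Sigma\Pi=I_n\otimes\Sigma$. The proof of Lemma \ref{upper} gives $\|S^{-1}-(I_n\otimes\Sigma)^{-1}\|_{\rm tr}\le CT$. So $|\cI_{[11]}-n\Gamma^1|\le Ct_n\le Cnh_n$.

It remains to treat $\cI_{[22]}$. Write $A\approx\tilde A$ if $|A-\tilde A|=o(\sqrt{t_n})$, and let $\Pi_0$ be multiplication by $1_{[0,t_n]}$. Let $\mathcal G$ be a bounded convolution operator with kernel $g\in L^2$. Then $|\Pi_0\mathcal G|^2=t_n\|g\|_{L^2}^2$, and
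\begin{align*}
|(\Pi_0-\Pi)\mathcal G|^2&\le d_2t_n\sup_{|\tau|\le h_n}\|g(\cdot+\tau)-g\|_{L^2}^2=o(t_n),\\
|\Pi_0\mathcal G-\mathcal G\Pi_0|^2&=2\int\min(|\tau|,t_n)|g(\tau)|^2d\tau=o(t_n).
\end{align*}
The first line is Jensen's inequality on each sampling interval. Using these bounds also for $\mathcal G^\dagger$, we obtain
\[
\Pi\mathcal G\approx\Pi_0\mathcal G\approx\mathcal G\Pi_0\approx\mathcal G\Pi\approx\Pi\mathcal G\Pi .
\]
At $\theta^*$, let $\mathcal R$ and $\mathcal G_i$ be the Fourier multipliers with symbols $F$ and $F^{-1}\partial_{\theta_2^i}F$. The latter symbol is bounded and square integrable. The last kernel in \eqref{S} and its derivatives have bounded Hilbert--Schmidt norm. Therefore
\[
S\,\Pi\mathcal G_i\Pi\approx\Pi\mathcal R\Pi\mathcal G_i\Pi\approx\Pi\mathcal R\mathcal G_i\Pi\approx\partial_{\theta_2^i}S .
\]
Since $\|S^{-1}\|\le C$, it follows that $S^{-1}\partial_{\theta_2^i}S\approx\Pi_0\mathcal G_i\approx\mathcal G_i\Pi_0$. By the Cauchy--Schwarz inequality and Parseval's identity,
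\[
(\cI_{[22]})_{ij}=\tfrac12\Tr(\Pi_0\mathcal G_i\mathcal G_j\Pi_0)+o(t_n)=t_n\Gamma^2_{ij}+o(t_n).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main2}]
We use the following observation. If $\D_p(U_n)\to0$ and $M_n$ are deterministic, possibly rectangular, matrices with $M_nM_n'\to I$, then $\D_p(M_nU_n)\to0$. Indeed, $M_n$ is bounded, so $M_nU_n$ can be replaced by $M_nZ$, and dominated convergence applies to the normal densities.

By Lemma \ref{limit},
\[
t_n\cI^{[22]}=t_n\bigl(\cI_{[22]}-\cI_{[21]}\cI_{[11]}^{-1}\cI_{[12]}\bigr)^{-1}\to(\Gamma^2)^{-1}.
\]
In the synchronous case also $\cI_{[12]}/\sqrt{nt_n}\to0$. Parts (2) and (3) follow from Theorem \ref{main1} and Remark \ref{rem-design}(1).

For (1), first let $X_0=0$, so that $L$ is the exact log-likelihood ratio. By \eqref{b2}, $L(u)-u'\Delta+|u|^2/2\to0$ in probability, uniformly for bounded $u$. By Lemma \ref{smooth} and Theorem \ref{main1}, $\Delta$ converges in law to $Z$. Thus the experiments are locally asymptotically normal with identity information. The same holds with $\cI_n^{-1/2}$ in place of $\Lambda$, as they differ by an orthogonal factor. The H\'ajek--Le Cam theorem states that in such experiments the inequality in (1) holds for all estimators and all continuous symmetric losses with convex sublevel sets (van der Vaart and Wellner, 1996, Theorem 3.11.5).

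For general $X_0$, let $\theta=\theta^*+\cI_n^{-1/2}u$. Since $\Upsilon$ is Lipschitz, the law of $(X_0,\xi-\Upsilon(\theta_2^*)X_0)$ under $\theta$ is within total variation distance $C\rho_n|u|$ of the product of the law of $X_0$ and $N(0,S(\theta))$. These product experiments have the likelihood ratios just considered. We apply the inequality to them with a truncated loss, transfer it by the total variation bound, and remove the truncation by monotone convergence.

Finally, the bounds in the proof of Lemma \ref{score} give
\[
\Lambda'\cI_n(\theta^*+\Lambda u)\Lambda=\bigl(\tfrac12\Tr(\partial_iB(u)\,\partial_jR(u))\bigr)_{ij}\to I
\]
uniformly for bounded $u$. Theorem \ref{main1} is uniform in the true value near $\theta^*$. The opening observation therefore shows that the risk of $\hat\theta^n$ converges to $Ew(Z)$ uniformly for bounded $u$.
\end{proof}

We end the section by comparing assumptions with Theorem \ref{old}, reading its smoothness condition as [A1] and its other conditions on $\overline\Theta$. Those conditions provide a symmetric solution $\gamma=\gamma(\theta_2)$ of
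\[
a\gamma+\gamma a'+\gamma c'{\Sigma^*}^{-1}c\gamma=bb'
\]
for which $-\alpha=-a-\gamma c'{\Sigma^*}^{-1}c$ is stable. It is $C^4$ on $\Theta_2$ (Kurisaki, 2023, Proposition 4.1). For $s\ge0$ put $\phi(s)=ce^{-\alpha s}\gamma c'{\Sigma^*}^{-1}$ and $\phi_0(s)=c^*e^{-a^*s}\gamma^*{c^*}'{\Sigma^*}^{-1}$. The identifiability condition of that paper is $\mathbb Y_i(\theta_i)\le-C^{-1}|\theta_i-\theta_i^*|^2$ for $i=1,2$. Here $-\mathbb Y_1$ is the Kullback--Leibler divergence of $N(0,\Sigma^*)$ from $N(0,\Sigma(\theta_1))$, and
\[
\mathbb Y_2(\theta_2)=-\frac12\int_0^\infty\bigl|{\sigma^*}^{-1}(\phi*\phi_0+\phi-\phi_0)(s)\,\sigma^*\bigr|^2ds .
\]

\begin{proposition}\label{compare}
These conditions imply [A3], and $\Gamma^i=-\partial^2\mathbb Y_i(\theta_i^*)$ for $i=1,2$.
\end{proposition}
\begin{proof}
The assertions for $i=1$ follow by differentiating the divergence. For $i=2$ let
\[
\Phi(\lambda)=\{I+c(i\lambda+a)^{-1}\gamma c'{\Sigma^*}^{-1}\}\sigma^*,\qquad D=\Phi^{-1}\Phi^*-I,
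\]
where $\Phi^*$ is the value at $\theta_2^*$. The Riccati equation gives $\Phi\Phi^\dagger=F(\cdot;\theta_1^*,\theta_2)$, and
\[
\Phi^{-1}={\sigma^*}^{-1}\{I-c(i\lambda+\alpha)^{-1}\gamma c'{\Sigma^*}^{-1}\}.
\]
So the function inside the norm in $\mathbb Y_2$ has Fourier transform $-D$, and
\[
\mathbb Y_2=-\frac1{4\pi}\int|D|^2d\lambda,\qquad\Phi^{-1}(F^*-F)(\Phi^\dagger)^{-1}=D+D^\dagger+DD^\dagger .
\]
Both $D$ and $(I+D)^{-1}-I$ are transforms of $L^2$ functions supported on $[0,\infty)$. If $F=F^*$, the second of these equals $D^\dagger$, which is the transform of a function supported on $(-\infty,0]$. Then $D=0$, so $\mathbb Y_2=0$ and $\theta_2=\theta_2^*$.

Now differentiate at $\theta_2^*$ in a direction $v$, and denote the derivative by a dot. The same support property makes $\dot D$ and $\dot D^\dagger$ orthogonal in $L^2$. Hence
\[
v'\Gamma^2v=\frac1{4\pi}\int|\dot D+\dot D^\dagger|^2d\lambda=\frac1{2\pi}\int|\dot D|^2d\lambda=-v'\partial^2\mathbb Y_2(\theta_2^*)v,
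\]
which is positive for $v\neq0$.
\end{proof}

\section{One-dimensional case}\label{sec5}
Let $d_1=d_2=1$, $c=1$, $\theta_1=\sigma$ and $\theta_2=(a,b)$, with $\overline\Theta\subset(0,\infty)^3$. Then $F=\sigma^2+b^2/(a^2+\lambda^2)$, so [A3] holds. Also $\omega=0$, so $\delta$ is arbitrary. For every $\delta$, Theorem \ref{main1} therefore gives the error bound $C_{p,\delta}\,t^{-1/2}$ for all designs running from $0$ to $t\ge C_\delta$ with gaps at most $\delta$.

We now show that the bounds of Theorem \ref{main1} are attained, already when $a$ is known. We use the inequality
\begin{equation}\label{CS}
|EU|^2\le\D_0(U)\,\D_2(U),
\end{equation}
which is the Cauchy--Schwarz inequality for the variation measure of the difference between the laws of $U$ and $Z$. The mean is computed by the following version of the bias formula of Cox and Snell (1968). It holds in any dimension, with either choice of the $\rho_i$ in Section \ref{sec3}.

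\begin{lemma}\label{bias}
Let $X_0=0$ and $\rho\le\rho_0$, and let $S$ be a polynomial of degree at most two on $\Theta$. Suppose that $\sum_{j,k}(\cI^{-1})_{jk}\partial_j\partial_kS=\partial S(\theta^*)[v]$ for some $v\in\R^m$. Then for every $q>0$
\[
\bigl|E\hat u_i+\tfrac12(\Lambda^{-1}v)_i\bigr|\le C_q(\rho\rho_i+\rho^q).
\]
\end{lemma}
\begin{proof}
On $\cB$ the matrices $A_{jk}=\partial_j\partial_kR$ are constant. Consider the products that make up $\partial^kH_i$ for $k=2,3$, as in Lemma \ref{score}. If the factor carrying $\partial_i$ has order two, there is another derivative, with operator norm at most $C\rho\br u$. If it has order one, the rest of the product contains a second derivative or two first derivatives, and contributes at most $C\rho\br u$ to the Hilbert--Schmidt norm. In both cases $|\partial^kH_i|\le C\rho\rho_i\br u^2$.

Put $H_{ij}=\partial_jH_i(0)$. Expanding \eqref{beta}, we get $\beta_i=\beta_i^0+\tilde\beta_i$ with
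\[
\beta_i^0(u)=\sum_ju_jQ(H_{ij})-\sum_{j,k}u_ju_k\Bigl\{\tfrac12\Tr(H_{ij}A_k)+\tfrac14\Tr(A_iA_{jk})\Bigr\}.
\]
The coefficients of $\beta_i^0$ are $\cO(\rho_i)$. The remainder $\tilde\beta_i$ and its first derivatives are $\cO(\rho\rho_i\br u^5)$, so \eqref{sob} with $s=6$ gives $\tilde\beta_i(U)=\cO(\rho\rho_i)$. As $U=\Delta+\cO(\rho)$, Lemma \ref{smooth} gives
\[
\hat u_i=\Delta_i+\beta_i^0(\Delta)+\cO(\rho\rho_i+\rho^q).
\]
Since $E[Q(A)Q(B)]=\frac12\Tr(AB)$, the terms with $H_{ij}$ cancel in expectation. What remains is $-\frac14\sum_j\Tr(A_iA_{jj})$. By hypothesis $\sum_jA_{jj}=\sum_l(\Lambda^{-1}v)_lA_l$, and the claim follows.
\end{proof}

\begin{theorem}\label{sharp}
Consider
\[
dX_t=-X_tdt+\theta_2dW_t^1,\qquad dY_t=X_tdt+\theta_1dW_t^2,\qquad X_0=0,
\]
with $\Theta=(\frac12,2)^2$, $\theta^*=(1,1)$ and $\delta=1$. Put $U^{(i)}=(\hat\theta_i-1)/\sqrt{\cI^{[ii]}}$.\\
(1) For the design $\{0,h,\dots,nh\}$ with $h\le1$ and $nh\ge C$, we have $\D_0(U^{(2)})\asymp(nh)^{-1/2}$. If also $n\le(nh)^q$, then $\D_0(U^{(1)})\asymp n^{-1/2}$, with all constants now depending on $q$.\\
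(2) For integers $n,M\ge10$, take the design
\[
\{0,1,\dots,n\}\cup\{n+jM:1\le j\le M\}.
\]
Then $\uT\asymp n$ and $T\asymp n+M$. Whenever $\sqrt T/\uT$ is below a constant,
\[
\D_0\bigl(\cI^{1/2}(\hat\theta-\theta^*)\bigr)\asymp\sqrt T/\uT .
\]
If $M=\lfloor\epsilon n^2\rfloor$ with a small fixed $\epsilon>0$, then $\hat\theta$ is consistent as $n\to\infty$, but $\cI^{1/2}(\hat\theta-\theta^*)$ does not converge in law to $Z$.
\end{theorem}
\begin{proof}
Here $S=\theta_1^2I+\theta_2^2K$ with $K=\Pi\mathcal L\mathcal L^\dagger\Pi\ge0$, where $\mathcal L$ has kernel $e^{-t}1_{t>0}$. Lemma \ref{bias} applies with $v=(\cI^{[11]},\cI^{[22]})$.

(1) We have $\rho\asymp(nh)^{-1/2}$. The lemma gives
\begin{align*}
\bigl|EU^{(2)}+\tfrac12\sqrt{\cI^{[22]}}\bigr|&\le C\rho^2,\\
\bigl|EU^{(1)}+\tfrac12\sqrt{\cI^{[11]}}\bigr|&\le C_q\rho\,(n^{-1/2}+\rho^{q}).
\end{align*}
By Lemma \ref{upper}, $\cI^{[22]}\ge1/\cI_{[22]}\ge1/(Cnh)$, and likewise $\cI^{[11]}\ge1/(Cn)$. So the absolute means are at least of the stated orders. Theorem \ref{main1} bounds $\D_2$, and hence $\D_0$, by the same orders. Now apply \eqref{CS}.

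(2) The counts are immediate, and $\rho\asymp\sqrt N/n$ with $N=n+M$. If $g$ is the normalized indicator of an interval of length $M$, then $\|g(\cdot+s)-g\|_{L^2}^2\le2|s|/M$. The kernel of $\mathcal L$ is a probability density with mean one. Jensen's inequality therefore bounds $\|g-\mathcal Lg\|^2_{L^2}$ and $\|g-\mathcal L^\dagger g\|^2_{L^2}$ by $2/M$. As $\|\mathcal L\|\le1$, we get $\|g-\mathcal L\mathcal L^\dagger g\|_{L^2}^2\le8/M$. Summing over the $n$ short and $M$ long intervals gives $|I-K|^2\le Cn$.

For $z=(1,-1)'$ we have $\partial S(\theta^*)[z]=2(I-K)$. Hence $\cI^{[11]}\ge1/(z'\cI z)\ge1/(Cn)$. As $K\ge0$ and $v_1,v_2>0$,
\[
|\Lambda^{-1}v|^2=v'\cI v\ge C^{-1}|v_1I+v_2K|^2\ge C^{-1}v_1^2N\ge C^{-1}\rho^2 .
\]
Lemma \ref{bias} gives $|E\hat u|\ge\rho/C$ for small $\rho$. Theorem \ref{main1} and \eqref{CS} yield the two-sided bound.

If $M=\lfloor\epsilon n^2\rfloor$, then $\rho\asymp\sqrt\epsilon$ for large $n$. The second moments of $\hat u$ are bounded, which with \eqref{infolow} implies consistency. Convergence in law to $Z$ would then force $E\hat u\to0$, and this is false.
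\end{proof}

\begin{remark}
The second term of \eqref{rho} cannot be dropped either. Keep $d_1=1$, $a=1$, $\delta=1$ and $X_0=0$. Take $d_2=2$, $b=\sqrt{\theta_2}$, $c=(1,0)'$, $\theta_1=(x,y)$ and $\Sigma=\operatorname{diag}(x+y^2,y)$, with $\Theta=(\frac12,2)^3$ and $\theta^*=(1,1,1)$. On $[0,n]$, observe $Y^1$ with step $1/M$, $M$ an integer, and $Y^2$ with step $1$. Then $\uN=n$ and $\rho\asymp\sqrt{M/n}$, whereas $\sqrt T/\uT\asymp n^{-1/2}$.

Lemma \ref{bias} applies with $v=(2(\cI^{-1})_{22},0,0)$. For $z=(-2,1,0)'$ we have $|\partial S(\theta^*)[z]|^2=n$, so $(\cI^{-1})_{22}\ge1/(Cn)$ and $v'\cI v\ge M/(Cn)$. As above, $\D_0(\cI^{1/2}(\hat\theta-\theta^*))\asymp\rho$ for small $\rho$.
\end{remark}

\begin{remark}\label{rem-old}
In the setting of Theorem \ref{sharp}(1), the estimator $\tilde\theta_1^n$ of Theorem \ref{old} is $(|\xi|^2/n)^{1/2}$, truncated to $\overline\Theta_1$. The variable $\sqrt n(|\xi|^2/n-1)$ has bounded variance and mean $\Tr K/\sqrt n$. By \eqref{infolow}, $\Tr K\ge|K|^2/\|K\|\ge nh/C$. A centered normal limit for $\sqrt n(\tilde\theta_1^n-1)$ therefore forces $nh^2\to0$.
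\end{remark}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
A. Anastasiou and R. E. Gaunt (2021). Wasserstein distance error bounds for the multivariate normal approximation of the maximum likelihood estimator. \emph{Electron. J. Stat.} 15.

F. Bachoc (2014). Asymptotic analysis of the role of spatial sampling for covariance parameter estimation of Gaussian processes. \emph{J. Multivariate Anal.} 125.

F. Bachoc and M. Fathi (2021). Bounds in $L^1$ Wasserstein distance on the normal approximation of general M-estimators. arXiv:2111.09721.

V. Bally and L. Caramellino (2014). On the distances between probability density functions. \emph{Electron. J. Probab.} 19.

A. D. Barbour (1990). Stein's method for diffusion approximations. \emph{Probab. Theory Related Fields} 84.

F. Bosserhoff, G. Francisci and R. Stelzer (2026). Estimation of L\'evy-driven CARMA models under renewal sampling. arXiv:2603.06062.

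C. H. Chong and F. Mies (2025). Likelihood asymptotics of stationary Gaussian arrays. arXiv:2502.09229.

D. R. Cox and E. J. Snell (1968). A general definition of residuals. \emph{J. Roy. Statist. Soc. Ser. B} 30.

S. Douissi, K. Es-Sebaiy and F. G. Viens (2017). Berry--Ess\'een bounds for parameter estimation of general Gaussian processes. arXiv:1706.02420.

S. Gaudlitz and H. M. G\"okalp (2026). Parameter estimation in a fully coupled partially observed Ornstein--Uhlenbeck process. arXiv:2606.30443.

F. G\"otze (1991). On the rate of convergence in the multivariate CLT. \emph{Ann. Probab.} 19.

I. A. Ibragimov and R. Z. Has'minskii (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

M. Kurisaki (2023). Parameter estimation for ergodic linear SDEs from partial and discrete observations. \emph{Stat. Inference Stoch. Process.} 26. Numbering refers to arXiv:2203.12841 (March 2022).

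Yu. A. Kutoyants (2004). \emph{Statistical Inference for Ergodic Diffusion Processes}. Springer.

Yu. A. Kutoyants (2019). On parameter estimation of hidden ergodic Ornstein--Uhlenbeck process. arXiv:1902.08500.

K. V. Mardia and R. J. Marshall (1984). Maximum likelihood estimation of models for residual covariance in spatial regression. \emph{Biometrika} 71.

I. Nourdin and D. Nualart (2016). Fisher information and the fourth moment theorem. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 52.

I. Nourdin and G. Peccati (2009). Stein's method on Wiener chaos. \emph{Probab. Theory Related Fields} 145.

T. Ogihara (2022). Asymptotically efficient estimation for diffusion processes with nonsynchronous observations. arXiv:2207.00180.

T. Ogihara and N. Yoshida (2014). Quasi-likelihood analysis for nonsynchronously observed diffusion processes. \emph{Stochastic Process. Appl.} 124.

G. P\'olya (1922). On the mean-value theorem corresponding to a given linear homogeneous differential equation. \emph{Trans. Amer. Math. Soc.} 24.

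E. Schlemm and R. Stelzer (2012). Quasi maximum likelihood estimation for strongly mixing state space models and multivariate L\'evy-driven CARMA processes. \emph{Electron. J. Stat.} 6.

A. W. van der Vaart and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

N. Yoshida (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. \emph{Ann. Inst. Statist. Math.} 63.
\par\endgroup

\end{document}
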